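\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs,cite,microtype,url}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Pset}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Critical Pulse Durations and Worst-Case Loss Exponents for Controllability Allocation Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed linear system, controllability allocation scores (CASs)
become optimal selection probabilities for uniformly timed pulses of
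equal positive efficiency as the pulse duration $\delta$ vanishes.
This paper determines how short the pulses must be in a large network.
For a fixed common waveform of nonzero area, we study the factor by
which the CAS is suboptimal, in the worst case over candidate inputs
and outputs. Let $T$ be the horizon and $d$ the degree of the minimal
polynomial of the system matrix. Suppose that $\delta/T\to0$ and that
$T$ times the spectral radius stays bounded.
For every such sequence of systems, the factor tends to one if and
only if $d^2\delta/T\to0$.
For $T/d^2\ll\delta\ll T/d$, it equals
$\exp((\sigma+o(1))d^2\delta/T)$, where
$\sigma=2\max|\re(1/\zeta)|$ over the zeros $\zeta$ of the Laplace
transform of the waveform.
We also obtain the exponent for $\delta$ of order $T/d$.
A ramp has a positive exponent throughout this range, whereas a
rectangular pulse has exponent zero up to $\delta=\pi T/d$.
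Finally, for $\delta\gg T/d^2$, we construct candidates and nearly
rectangular waveforms with identical power spectra for which no
allocation fixed before the waveform is known has an asymptotically
better guarantee than the uniform allocation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Controllability allocation scores (CASs), which extend the
controllability scores of~\cite{SatoTerasaki}, divide a control budget
among candidate input directions $b_1,\ldots,b_m\in\R^n$ of a network
with system matrix $A\in\R^{n\times n}$ and output matrix
$C\in\R^{r\times n}$.
An allocation $p$ lies in a compact convex subset $\Pset$ of the
probability simplex $\Delta_m$ and determines the Gramian
\begin{equation}
W(p):=\sum_{i=1}^m p_i\int_0^T
Ce^{At}b_ib_i^\top e^{A^\top t}C^\top\dd t,
\label{eq:W}
\end{equation}
which we assume to be positive definite for some $p\in\Pset$.
The volumetric CAS (V-CAS) and the weighted average-energy CAS (AE-CAS)
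minimize, respectively,
\[
J_V(X):=(\det X)^{-1/r},\qquad J_A(X):=\tr(QX^{-1})
\]
at $X=W(p)$. Here $Q\succ0$, and both costs are $+\infty$ for singular
$X$. We call these minimizers the original CAS.

Sato~\cite{Sato} interpreted $p_i$ as the probability of stimulating
direction $b_i$ with one pulse of duration $\delta<T$ and real waveform
$\psi_i$, normalized in $L^2([0,1])$.
With uniformly distributed starting times, the least expected energy
needed for a mean output $\eta$ is
$\delta\eta^\top G_\delta(p)^{-1}\eta$, where
\begin{equation}
\begin{aligned}
G_\delta(p)&:=\sum_{i=1}^m\frac{p_i}{T-\delta}
\int_0^{T-\delta}k_i(s)k_i(s)^\top\dd s,\\
k_i(s)&:=\delta\int_0^1Ce^{A(T-s-\delta v)}b_i\psi_i(v)\dd v.
\end{aligned}
\label{eq:G}
\end{equation}
Suppose that the efficiencies $(\int_0^1\psi_i)^2$ have a common value
$\gamma>0$. Then a multiple of $G_\delta(p)$ approaches $W(p)$ with an
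additive error $O(\delta)$, and the optimal probabilities accumulate at
the original CAS as $\delta\downarrow0$~\cite[Cor.~1]{Sato}.
It is therefore suggested in~\cite{Sato} that the CAS can guide the
allocation before the waveforms are chosen.

However, this limit is taken for a fixed system. An additive error
controls the cost only when it is small compared with the least
eigenvalue of the Gramian, and Gramians of large networks can have
exponentially small eigenvalues~\cite{Pasqualetti}.
The recent robustness bounds in~\cite{Yamada} concern perturbations of
$A$, and their constants also depend on the reference system.
These results leave open how short a pulse has to be, and how much is
lost when it is longer.
We answer both questions in terms of the \emph{loss}
\begin{equation}
\ell(p):=\frac{J_\nu(G_\delta(p))}
{\min_{p'\in\Pset}J_\nu(G_\delta(p'))},\qquad\nu\in\{V,A\},
\label{eq:loss}
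\end{equation}
and the dimensionless parameters
\begin{equation}
R:=\rho T,\qquad\theta:=d\delta/T,\qquad\kappa:=d^2\delta/T.
\label{eq:parameters}
\end{equation}
Here $\rho$ is the spectral radius of $A$ and $d$ is the degree of its
minimal polynomial, so $d=n$ when the eigenvalues are distinct.
Timing is uniform throughout. Unless stated otherwise, all candidates
share one fixed waveform $\psi$ of efficiency $\gamma>0$.

Two earlier lines of work are close to our analysis.
In sampled-data control, a zero of the hold function can cancel a mode
of the plant~\cite{Middleton}. In our regime no zero is near an
eigenvalue. Instead, the zeros enter the
pseudospectrum~\cite{Trefethen} of differentiation on the space of
impulse responses.
In approximation theory, polynomials of degree $d$ are known to resolve
boundary layers of width of order $d^{-2}$, and waves with $\pi$ modes
per wavelength~\cite{Gottlieb}. Recovering them from $N$ equispaced or
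Fourier samples involves instabilities exponential in
$d^2/N$~\cite{Coppersmith,Adcock}.
These are the origins of our two time scales. Our problem has no
sampling grid and concerns general spectra, and we determine the
constant in the exponent for each waveform.

We make three contributions.
\begin{enumerate}
\item We identify the critical duration. Let $\chi$ be the worst loss
of the original CAS over all candidates and outputs for a given $A$.
If $R$ is bounded and $\delta/T\to0$, then $\chi\to1$ exactly when
$\kappa\to0$. The upper bound involves no condition number, and the
lower bound holds for every sequence of system matrices satisfying
these assumptions.

\item We determine the growth exponent. If $\kappa/(1+R)\to\infty$ and
$\theta\to\theta_*<\infty$, then
$\kappa^{-1}\log\chi\to\sigma_\psi(\theta_*)$.
The limit is given explicitly by the zeros of the Laplace transform of
$\psi$ and does not otherwise depend on the network.

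\item We show that no other score can remove the dependence on the
waveform. If $R$ is bounded, $\delta/T\to0$, and $\kappa\to\infty$,
there are $m$ candidates, a scalar output, and $m$ nearly rectangular
waveforms of equal efficiency such that every allocation has loss at
least $m-o(1)$ for one of the waveforms. The uniform allocation never
has loss above $m$.
\end{enumerate}

Section~\ref{sec:loss} reduces the worst-case loss to a scalar problem
and proves the approximation estimate used afterwards.
Section~\ref{sec:main} contains the three theorems.
Section~\ref{sec:example} evaluates them for the two waveforms
considered in~\cite{Sato}, and Section~\ref{sec:conclusion} gives
conclusions.

\emph{Notation:}
For a function $f$, we write $\norm f$ and $\norm f_\delta$ for its
norms in $L^2([0,1])$ and $L^2([0,1-\delta])$.
For operators, $\norm\cdot$ is the induced norm and
$\norm\cdot_{\rm F}$ is the Frobenius norm.
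Differentiation is denoted by $\partial$ and the imaginary unit by
$\ii$. The Sobolev space $H_0^d$ consists of the functions in
$H^d(0,1)$ whose derivatives of order less than $d$ vanish at both
endpoints. Limits are taken along sequences of triples $(A,T,\delta)$,
whose index is suppressed.

\section{Worst-Case Loss of the Original CAS}
\label{sec:loss}

The loss is unchanged when $G_\delta$ is replaced by
\[
H(p):=\frac{T-\delta}{\gamma\delta^2}G_\delta(p).
\]
Replacing $(A,T,\delta)$ by $(TA,1,\delta/T)$ divides both $W$ and $H$
by $T$ and preserves~\eqref{eq:parameters}.
We therefore set $T=1$ in this section and in all proofs.

\subsection{Reduction to a Scalar Problem}

Let $q$ be the minimal polynomial of $A$, and let $E$ be the
$d$-dimensional space of complex solutions of $q(\partial)f=0$ on $\R$,
equipped with $\norm\cdot$.
Let $D$ be differentiation on $E$. Its eigenvalues are those of $A$.
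Define
\begin{equation}
\begin{gathered}
w(v):=\frac{\psi(1-v)}{\int_0^1\psi},\qquad
\Phi(\zeta):=\int_0^1w(v)e^{\zeta v}\dd v,\\
(Pf)(t):=\int_0^1w(v)f(t+\delta v)\dd v.
\end{gathered}
\label{eq:Phi}
\end{equation}
Then $\Phi(0)=1$, and $P=\Phi(\delta D)$ on $E$.
Since $\int_0^1|w|\le\gamma^{-1/2}$, every $f\in L^2([0,1])$ satisfies
\begin{equation}
\norm{Pf}_\delta\le\gamma^{-1/2}\norm f.
\label{eq:young}
\end{equation}
The zero set $Z_\psi$ of $\Phi$ is that of the Laplace transform of
$\psi$. It is nonempty. Otherwise, Hadamard's factorization would give
$\Phi(\zeta)=e^{c\zeta}$ with $c$ real, contrary to the
Riemann--Lebesgue lemma.

For $\xi\in\R^r$, the function $f_i(t):=\xi^\top Ce^{At}b_i$ belongs to
$E$. Substituting $t=1-\delta-s$ and reversing $v$ in~\eqref{eq:G}
gives
\begin{equation}
\xi^\top W(p)\xi=\sum_ip_i\norm{f_i}^2,\quad
\xi^\top H(p)\xi=\sum_ip_i\norm{Pf_i}_\delta^2.
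\label{eq:forms}
\end{equation}
Conversely, there is a row vector $C$ such that
$C,CA,\ldots,CA^{d-1}$ are linearly independent. We call it a
\emph{cyclic output}. For any cyclic output, each real $f\in E$ equals
$Ce^{At}b$ for some $b\in\R^n$, as one sees by matching $d$ initial
derivatives.

Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of
$\norm{Pf}_\delta^2$ over $f\in E$ with $\norm f=1$, and set
\[
\chi:=\lambda_+/\lambda_-.
\]
Both extrema are attained by real functions because $q$ and $w$ are
real. We have $\lambda_->0$ unless $\delta\lambda\in Z_\psi$ for an
eigenvalue $\lambda$ of $A$. In all limits below, $\rho\delta\to0$, so
eventually $\lambda_->0$.
The next proposition identifies $\chi$ as the worst-case loss.

\begin{proposition}
\label{prop:loss}
Suppose $\lambda_->0$. For either criterion, the supremum of the loss
of the original CAS over all candidates, outputs, weights $Q$, and sets
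$\Pset$ is $\chi$. The same supremum is obtained with any one cyclic
output, two candidates, and $\Pset=\Delta_2$.
\end{proposition}
\begin{IEEEproof}
By~\eqref{eq:forms},
$\lambda_-W(p)\preceq H(p)\preceq\lambda_+W(p)$.
Each cost is order reversing and homogeneous of degree $-1$.
Hence, for an original CAS $p^\star$ and any $p\in\Pset$,
\[
J_\nu(H(p^\star))\le\frac{J_\nu(W(p^\star))}{\lambda_-}
\le\frac{J_\nu(W(p))}{\lambda_-}\le\chi J_\nu(H(p)).
\]
Conversely, choose $b_1,b_2$ whose impulse responses are extremal for
$\lambda_-,\lambda_+$ and have norms $1$ and $\tau\in(0,1)$,
respectively. For a scalar output, both costs are proportional to
$1/X$. The original CAS is thus $(1,0)$, and its loss is at least
$\tau^2\chi$. Let $\tau\uparrow1$.
\end{IEEEproof}

The same quantities govern full-state outputs. Let $(A,b)$ be any
controllable pair, and let $W_b,H_b$ be its Gramians with $C=I_n$.
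The map $\xi\mapsto\xi^\top e^{At}b$ is a bijection from $\R^n$ onto
the real functions in $E$. Consequently,
\begin{equation}
\left\{\frac{\eta^\top H_b^{-1}\eta}{\eta^\top W_b^{-1}\eta}:
\eta\ne0\right\}=[1/\lambda_+,1/\lambda_-].
\label{eq:energy}
\end{equation}
Thus, whichever such $b$ is used, the short-duration limit
underestimates the energy of some target by the factor $1/\lambda_-$.
This also affects the full-state AE-CAS.

\begin{proposition}
\label{prop:full}
Suppose that $(A,b)$ is controllable and $\lambda_->0$.
Consider the system matrix $\diag(A,A)$, the candidates $(b,0)$ and
$(0,b)$, $C=I_{2n}$, and $\Pset=\Delta_2$.
For some $Q\succ0$, the original weighted AE-CAS has loss at least
$\sqrt\chi/4$.
\end{proposition}
\begin{IEEEproof}
Take $Q=\diag(Q_1,Q_2)$, and put $\alpha_i:=\tr(Q_iW_b^{-1})$ and
$\beta_i:=\tr(Q_iH_b^{-1})$.
The original cost is $\sum_i\alpha_i/p_i$, and the pulse cost is
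$\sum_i\beta_i/p_i$.
By~\eqref{eq:energy}, suitably scaled positive definite matrices $Q_i$
close to rank one give $\beta_1=\beta_2=1$, with
$x:=\alpha_2/\alpha_1$ arbitrarily close to $\chi$.
The original CAS is $(1,\sqrt x)/(1+\sqrt x)$, and the optimal pulse
cost is $4$. The loss is therefore
$(1+\sqrt x)^2/(4\sqrt x)>\sqrt x/4+1/2$.
\end{IEEEproof}

Multiplying the state by $Q^{-1/2}$ turns this into an example for the
unweighted AE-CAS, with the same $d$ and $R$.

\subsection{Approximation of Fast Exponentials}

The functions $e_\zeta(t):=e^{\zeta t/\delta}$ satisfy
$Pe_\zeta=\Phi(\zeta)e_\zeta$.
Let $\Pi$ be the orthogonal projection onto $E$, and define
\[
\varepsilon(\zeta):=\norm{e_\zeta-\Pi e_\zeta}/\norm{e_\zeta}.
\]
A shift of the variable shows that
$\norm{e_\zeta}_\delta\le e^{-\max\{\re\zeta,0\}}\norm{e_\zeta}$.
Testing $\lambda_-$ with $\Pi e_\zeta$ and using~\eqref{eq:young}, we
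obtain
\begin{equation}
\sqrt{\lambda_-(1-\varepsilon(\zeta)^2)}
\le|\Phi(\zeta)|e^{-\max\{\re\zeta,0\}}
+\frac{\varepsilon(\zeta)}{\sqrt\gamma}.
\label{eq:test}
\end{equation}

To describe the size of $\varepsilon$, set
\[
g(y):=\arcosh\frac{|y-\ii|+|y+\ii|}{2},\qquad y\in\Cx.
\]
This function is continuous, even, nondecreasing along rays from the
origin, and zero exactly on the segment $[-\ii,\ii]$.
For $\re y>0$, it equals $\re\arsinh y$.
In particular, $g(y)=|\re y|+O(|y|^3)$ near zero.
For $\zeta\ne0$ and $\theta>0$, define
\begin{equation}
h_\theta(\zeta):=\frac1\theta\int_0^1g(2\theta s/\zeta)\dd s,
\qquad h_0(\zeta):=|\re(1/\zeta)|.
\label{eq:h}
\end{equation}
Then $h_\theta(\zeta)$ is jointly continuous for $\theta\ge0$ and
$\zeta\ne0$, and it tends to zero as $|\zeta|\to\infty$.

The following lemma shows that $\varepsilon$ depends on the roots of
$q$ only through a factor $e^{O(1+R)}$.

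\begin{lemma}
\label{lem:approx}
For each $M\ge1$, there are constants $c$ and $d_0$ with the following
property. Let $q$ be any monic complex polynomial of degree $d\ge d_0$
whose roots have modulus at most $R\le d/(4M)$.
If $|\zeta|\ge\theta/M$, then
\begin{equation}
\log\varepsilon(\zeta)\ge-6\kappa/|\zeta|-c(1+R).
\label{eq:crude}
\end{equation}
If also $|\re\zeta|\ge|\zeta|/M$, then
\begin{equation}
|\log\varepsilon(\zeta)+\kappa h_\theta(\zeta)|\le c(1+R).
\label{eq:sharp}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first reduce to $q(\lambda)=\lambda^d$.
Given $u\in L^2([0,1])$, solve $q(-\partial)\varphi=u$ with zero Cauchy
data at $0$. For $f\in E$, integration by parts expresses
$\int_0^1fu$ as a nondegenerate bilinear form in the Cauchy data of
$f$ and $\varphi$ at $1$. Hence $u$ annihilates $E$ exactly when
$\varphi\in H_0^d$. By duality,
\begin{equation}
\norm{e_\zeta-\Pi e_\zeta}
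=|q(\zeta/\delta)|\sup_{0\ne\varphi\in H_0^d}
\frac{|\int_0^1e_\zeta\varphi|}{\norm{q(-\partial)\varphi}}.
\label{eq:dual}
\end{equation}
The orthonormal Legendre polynomials $L_j$ on $[0,1]$ satisfy
$\int_0^tL_j=\alpha_{j+1}L_{j+1}(t)-\alpha_jL_{j-1}(t)$ for $j\ge1$,
where $\alpha_j=1/(2\sqrt{4j^2-1})$.
For $\varphi\in H_0^d$ and $1\le k\le d$, the derivative
$\varphi^{(k)}$ is orthogonal to $L_0,\ldots,L_{k-1}$. Therefore,
\begin{equation}
\norm{\varphi^{(k-1)}}\le2\alpha_k\norm{\varphi^{(k)}}
\le\norm{\varphi^{(k)}}/k.
\label{eq:poincare}
\end{equation}
Expanding $q$ and iterating~\eqref{eq:poincare} gives
\[
\norm{q(-\partial)\varphi}
\le\sum_{k=0}^d\binom dkR^k\frac{(d-k)!}{d!}\norm{\varphi^{(d)}}
\le e^R\norm{\varphi^{(d)}}.
\]
For the reverse bound, extend $\varphi$ by zero, and consider the
probability density proportional to
$\omega^{2d}|\hat\varphi(\omega)|^2$, where $\hat\varphi$ is the
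Fourier transform. By~\eqref{eq:poincare}, the mean of $\omega^{-2}$ is
at most $d^{-2}$. Thus $|\omega|\ge d/2$ with probability at least
$3/4$. At these frequencies,
$|q(-\ii\omega)|\ge|\omega|^d(1-2R/d)^d\ge e^{-4R}|\omega|^d$.
Plancherel's theorem yields
\[
\norm{q(-\partial)\varphi}\ge\tfrac{\sqrt3}2e^{-4R}\norm{\varphi^{(d)}}.
\]
Moreover, $|\zeta/\delta|\ge d/M\ge4R$, so $|q(\zeta/\delta)|$ is
within a factor $e^{2MR}$ of $|\zeta/\delta|^d$.
By~\eqref{eq:dual}, replacing $q$ by $\lambda^d$ changes
$\log\varepsilon(\zeta)$ by at most $1+(4+2M)R$.

We may now assume that $E$ consists of the polynomials of degree less
than $d$. Put $z:=\zeta/(2\delta)$. The function $e_\zeta$ is a multiple
of
\[
e^{z(2t-1)}=\sum_{k\ge0}\sqrt{2k+1}\,a_kL_k(t).
\]
Here $a_k=\sqrt{\pi/(2z)}I_{k+1/2}(z)$ are the modified spherical
Bessel functions, which are entire in $z$ and
satisfy~\cite[Secs.~10.51, 10.60]{DLMF}
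\begin{equation}
a_{k-1}-a_{k+1}=(2k+1)a_k/z.
\label{eq:recurrence}
\end{equation}
With $S_k:=\sum_{j\ge k}(2j+1)|a_j|^2$, we have
$\varepsilon(\zeta)^2=S_d/S_0$.

Let $\beta_k:=\max\{|a_k|,|a_{k+1}|\}$.
By~\eqref{eq:recurrence}, $\beta_{k-1}\le e^{(2k+1)/|z|}\beta_k$.
For $0\le j<d$, we have $\sum_{k=j+1}^{j+d}(2k+1)\le3d^2$, and hence
$|a_j|\le e^{3d^2/|z|}\beta_{j+d}$.
Summing the weighted squares gives $S_0\le(1+2e^{6d^2/|z|})S_d$, which
proves~\eqref{eq:crude}.

For~\eqref{eq:sharp}, the reflection $t\mapsto1-t$ lets us assume
$\re z>0$. Multiply~\eqref{eq:recurrence} by $\bar a_k$, take real
parts, and sum over $k\ge d$. The sum telescopes to
\begin{equation}
S_d\re(1/z)=\re(a_{d-1}\bar a_d).
\label{eq:telescope}
\end{equation}
Put $\mu:=d+1/2$ and $y:=\mu/z$.
We use the Debye expansions~\cite[Sec.~10.41(ii),(iii)]{DLMF}, which
hold uniformly in each closed subsector of $\re z>0$:
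\[
\begin{aligned}
I_\mu(z)&=\frac{\exp(z\sqrt{1+y^2}-\mu\arsinh y)}
{\sqrt{2\pi z}\,(1+y^2)^{1/4}}\,(1+O(1/\mu)),\\
I_\mu'(z)&=\sqrt{1+y^2}\,I_\mu(z)\,(1+O(1/\mu)).
\end{aligned}
\]
The exponent equals $z-\int_0^\mu\arsinh(s/z)\dd s$.
Write $\asymp$ for equality up to positive factors depending only on
$M$. The point $y$ lies in the compact set defined by $|y|\le3M$ and
$\re y\ge|y|/M$, on which $\re\sqrt{1+y^2}\asymp1$.
Since $I_{\mu-1}=I_\mu'+yI_\mu$, we obtain
$\re(a_{d-1}/a_d)\asymp1$ if $d_0$ is large.
Also $\re(1/z)\asymp1/|z|$, so~\eqref{eq:telescope} gives
\[
S_d\asymp|z||a_d|^2\asymp\frac{e^{2\re z}}{|z|}
\exp\Bigl(-2\int_0^\mu g(s/z)\dd s\Bigr).
\]
Finally, $S_0=\sinh(2\re z)/(2\re z)\asymp e^{2\re z}/|z|$.
The integral of $g(s/z)$ over $[0,d]$ is $\kappa h_\theta(\zeta)$, and
its integral over $[d,\mu]$ is bounded in terms of $M$.
This proves~\eqref{eq:sharp}.
\end{IEEEproof}

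\section{Critical Durations and Loss Exponents}
\label{sec:main}

We first locate the duration at which recovery of the CAS breaks down.
We then compute the growth of the loss beyond it and examine whether
another allocation rule could do better.

\subsection{The Critical Duration}

The upper bound uses an inequality of K\'os~\cite{Kos}
(see also~\cite[Sec.~1]{Erdelyi}): if $f$ is a linear combination of
$d$ exponentials whose exponents have nonnegative real parts, then
\begin{equation}
|f(0)|\le2d\norm f.
\label{eq:kos}
\end{equation}
By continuity, \eqref{eq:kos} extends to repeated exponents, that is,
to polynomial coefficients. We pass from~\eqref{eq:kos} to a bound on
$D$ by a triangular splitting like the one used for M\"untz polynomials
in~\cite[Lem.~12.12]{Erdelyi}.

\begin{theorem}
\label{thm:threshold}
Let the waveforms, which here may depend on the candidate, have a
common efficiency $\gamma>0$.
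If $\tau:=100(1+R)\kappa/\sqrt\gamma<1$, then
\begin{equation}
(1-\tau)^2W(p)\preceq H(p)\preceq(1+\tau)^2W(p)
\label{eq:loewner}
\end{equation}
for all $p$, and every original CAS has loss at most
$(1+\tau)^2/(1-\tau)^2$.

Furthermore, fix a common waveform, and consider any sequence with $R$
bounded and $\delta/T\to0$. Then $\chi\to1$ if and only if
$\kappa\to0$. If $\kappa\to\infty$, then $\chi\to\infty$.
\end{theorem}
\begin{IEEEproof}
For $f\in E$, apply~\eqref{eq:kos} to $e^{Rlt}f(lt)$ and
$e^{Rlt}f(1-lt)$ with $l:=1/(1+2R)$. Since $4e^{2Rl}\le11$,
\[
|f(0)|^2,\ |f(1)|^2\le K\norm f^2,\qquad K:=11d^2(1+2R).
\]
Let $u_0,u_1\in E$ represent evaluation at $0$ and $1$, so that
$\norm{u_j}^2\le K$. Integration by parts gives
$D+D^*=u_1u_1^*-u_0u_0^*$, and hence
$\norm{D+D^*}_{\rm F}^2\le2K^2$.
In an orthonormal Schur basis, $D$ is a diagonal matrix of norm $R$
plus a strictly upper triangular matrix $N$.
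The off-diagonal part of $D+D^*$ is $N+N^*$, so
$\norm N_{\rm F}\le K$. Thus,
\[
\norm D\le R+K\le\Lambda:=23d^2(1+R).
\]
Let $\norm f=1$. Then
\begin{equation}
\max_{[0,1]}|f|^2\le1+2\norm{f'}\le3\Lambda,
\label{eq:sup}
\end{equation}
so $1-3\delta\Lambda\le\norm f_\delta\le1$.
Since $\int_0^1w=1$, we also have
$\norm{Pf-f}_\delta\le\delta\Lambda/\sqrt\gamma$.
It follows that
$|\norm{Pf}_\delta-1|\le4\delta\Lambda/\sqrt\gamma\le\tau$.
Applying this to each candidate in~\eqref{eq:forms}, with its own
waveform, proves~\eqref{eq:loewner}.
The loss bound follows as in Proposition~\ref{prop:loss}.
In particular, $\chi\to1$ if $R$ is bounded and $\kappa\to0$.

For the lower bounds, test $\lambda_+$ with a normalized eigenfunction
of $D$ and use the first inequality in~\eqref{eq:sup}.
Together with~\eqref{eq:young}, this gives
\begin{equation}
1-o(1)\le\lambda_+\le1/\gamma
\quad\text{whenever }\delta(1+R)\to0.
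\label{eq:plus}
\end{equation}
Suppose that $\kappa\ge\kappa_0>0$ along a subsequence.
Choose a monic complex divisor of $q$ of degree
$d':=\lceil\sqrt{\kappa_0/\delta}\,\rceil\le d$.
Its solution space is contained in $E$, and we have $d'\to\infty$,
$d'\delta\to0$, and $d'^2\delta\to\kappa_0$.
Applying~\eqref{eq:sharp} to this divisor shows that, for each fixed
$\zeta$ with $\re\zeta\ne0$,
\begin{equation}
\limsup\varepsilon(\zeta)\le c_1e^{-\kappa_0|\re(1/\zeta)|},
\label{eq:divisor}
\end{equation}
where $c_1$ depends only on $\arg\zeta$ and the bound on $R$.

For small $a>0$, we have $|\Phi(-a)|\,|\Phi(a)|e^{-a}=1-a+O(a^2)$.
Hence the first term on the right of~\eqref{eq:test} is at most
$1-a/3$ for one of the choices $\zeta=\pm a$.
By~\eqref{eq:divisor}, $\limsup\varepsilon(\pm a)\le
c_1e^{-\kappa_0/a}$, which is $o(a)$ as $a\downarrow0$.
Fixing a sufficiently small $a$ gives $\limsup\lambda_-<1$ along the
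subsequence. By~\eqref{eq:plus}, $\chi$ does not tend to $1$.

If $\kappa\to\infty$, then $\kappa_0$ is arbitrary, so
\begin{equation}
\varepsilon(\zeta)\to0\quad\text{for every fixed }\zeta\notin\ii\R.
\label{eq:vanish}
\end{equation}
Now~\eqref{eq:test} gives $\limsup\lambda_-\le|\Phi(-a)|^2$ for all
$a>0$. Letting $a\to\infty$ shows that $\lambda_-\to0$, and therefore
$\chi\to\infty$.
\end{IEEEproof}

\subsection{The Exact Growth Exponent}

Beyond the critical duration, the loss is governed by
\begin{equation}
\sigma_\psi(\theta):=2\max_{\zeta\in Z_\psi}h_\theta(\zeta).
\label{eq:sigma}
\end{equation}
The maximum exists because $Z_\psi$ is nonempty, has no finite
accumulation point, and omits zero, while $h_\theta\ge0$ vanishes at
infinity. In particular,
\[
\sigma_\psi(0)=2\max_{\zeta\in Z_\psi}|\re(1/\zeta)|.
\]
Our main result gives matching upper and lower bounds in terms of this
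quantity.

\begin{theorem}
\label{thm:exponent}
Fix a common waveform $\psi$ with $\gamma>0$. Along any sequence with
\begin{equation}
\kappa/(1+R)\to\infty,\qquad\theta\to\theta_*\in[0,\infty),
\label{eq:regime}
\end{equation}
we have
\[
\lim\frac{\log\chi}\kappa
=\lim\frac{\log(1/\lambda_-)}\kappa
=\sigma_\psi(\theta_*).
\]
\end{theorem}
\begin{IEEEproof}
Write $h:=h_{\theta_*}$ and $\sigma:=\sigma_\psi(\theta_*)$.
Since $\kappa=d\theta$, condition~\eqref{eq:regime} implies
$d\to\infty$, $R=o(d)$, and $\delta(1+R)\to0$.
By~\eqref{eq:plus}, it suffices to treat $\lambda_-$.
Lemma~\ref{lem:approx} gives
\begin{equation}
\kappa^{-1}\log\varepsilon(\zeta)\to-h(\zeta)
\quad\text{for }\zeta\notin\ii\R.
\label{eq:pointwise}
\end{equation}

To reach the imaginary axis, we use the following form of Hartogs'
lemma. Let $u$ run through a sequence of subharmonic functions on an
open set, bounded above by one locally integrable function. Suppose
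that $\limsup u\le U$ almost everywhere, with $U$ continuous.
Then $u\le U+o(1)$ uniformly on compact subsets.
Indeed, $\max\{u-U,0\}\to0$ locally in $L^1$ by dominated convergence.
The sub-mean inequality thus bounds $u(\zeta)$, up to a uniform $o(1)$,
by the mean of $U$ over a disc of fixed radius about $\zeta$.
The radius can be taken arbitrarily small.

We first bound $\lambda_-$ from above. If $\sigma=0$, the bound
$\lambda_-\le1/\gamma$ suffices. Otherwise, choose $\zeta_0\in Z_\psi$
with $2h(\zeta_0)=\sigma$. We claim that
\begin{equation}
\varepsilon(\zeta_0)\le e^{-(\sigma/2-o(1))\kappa}.
\label{eq:zero}
\end{equation}
For $\zeta_0\notin\ii\R$, this follows from~\eqref{eq:pointwise}.
For $\zeta_0\in\ii\R$, the inequality $h(\zeta_0)>0$ forces
$\theta_*>0$. The functions
$u(\zeta):=\kappa^{-1}\log\norm{e_\zeta-\Pi e_\zeta}$ are subharmonic.
Since $\norm{e_\zeta}\le e^{|\re\zeta|/\delta}$ and
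$\kappa\delta=\theta^2$, they are at most $|\re\zeta|/\theta^2$.
By~\eqref{eq:pointwise}, Hartogs' lemma applies on $\Cx\setminus\{0\}$
with $U(\zeta)=|\re\zeta|/\theta_*^2-h(\zeta)$.
As $\norm{e_{\zeta_0}}=1$, this proves~\eqref{eq:zero}.
Substitution into~\eqref{eq:test} yields
$\lambda_-\le e^{-(\sigma-o(1))\kappa}$.

For the reverse inequality, we estimate the resolvent of $\delta D$.
Let $\re\zeta<0$, $f\in E$, and $F:=(\zeta-\delta D)f$.
Variation of constants gives
\[
f=f(0)e_\zeta-\tilde f,\qquad
\tilde f(t):=\frac1\delta\int_0^te_\zeta(t-s)F(s)\dd s,
\]
and Young's inequality gives $\norm{\tilde f}\le\norm F/|\re\zeta|$.
Because $f\in E$, we have
$|f(0)|\,\varepsilon(\zeta)\norm{e_\zeta}\le\norm{\tilde f}$.
Hence $\norm f\le2\norm{\tilde f}/\varepsilon(\zeta)$.
For $\re\zeta>0$, the same argument applies with integration from
$t=1$. Consequently,
\begin{equation}
\norm{(\zeta-\delta D)^{-1}}\le\frac2{|\re\zeta|\,\varepsilon(\zeta)}.
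\label{eq:resolvent}
\end{equation}
The spectrum of $\delta D$ shrinks to zero. On any fixed annulus
$0<r_1<|\zeta|<r_2$, the functions
$\kappa^{-1}\log\norm{(\zeta-\delta D)^{-1}}$ are therefore eventually
subharmonic. By~\eqref{eq:crude} and~\eqref{eq:resolvent}, they are
eventually bounded above by a constant plus
$\bigl|\log|\re\zeta|\bigr|$, which is integrable there.
Now~\eqref{eq:pointwise} and Hartogs' lemma give
\begin{equation}
\norm{(\zeta-\delta D)^{-1}}\le e^{(h(\zeta)+o(1))\kappa}
\label{eq:uniform}
\end{equation}
uniformly on compact subsets of $\Cx\setminus\{0\}$.

Fix $s>\sigma/2$, and choose $r_0>0$ so that $\Phi$ has no zero in
$|\zeta|\le r_0$. The set
\[
\mathcal K:=\{|\zeta|\le r_0\}\cup\{\zeta\ne0:h(\zeta)\ge s\}
\]
is compact and disjoint from $Z_\psi$. Hence there is a cycle $\Gamma$
in $\Cx\setminus(\mathcal K\cup Z_\psi)$ with winding number one on
$\mathcal K$ and zero on $Z_\psi$. This cycle is fixed along the
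sequence, and $h<s$ on it. Eventually,
\[
P^{-1}=\frac1{2\pi\ii}\int_\Gamma
\frac{(\zeta-\delta D)^{-1}}{\Phi(\zeta)}\dd\zeta
\quad\text{on }E,
\]
so~\eqref{eq:uniform} implies $\norm{P^{-1}}\le e^{(s+o(1))\kappa}$.

It remains to compare the two intervals. Cauchy's formula
and~\eqref{eq:uniform}, on circles of arbitrarily large fixed radius,
give $\norm{e^{\delta D}}\le e^{o(\kappa)}$.
The triples $(A,1-\delta,\delta)$ also satisfy~\eqref{eq:regime}, with
$\kappa/(1-\delta)$ in place of $\kappa$. For these triples, the last
estimate reads
$\norm{f(\cdot+\delta)}_\delta\le e^{o(\kappa)}\norm f_\delta$.
Since $[0,1-\delta]$ and $[\delta,1]$ eventually cover $[0,1]$,
\begin{equation}
\norm f\le e^{o(\kappa)}\norm f_\delta
\quad\text{uniformly in }f\in E.
\label{eq:horizon}
\end{equation}
Applying~\eqref{eq:horizon} to $Pf$, we obtain
$\norm f\le e^{(s+o(1))\kappa}\norm{Pf}_\delta$, that is,
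$\lambda_-\ge e^{-(2s+o(1))\kappa}$.
Letting $s\downarrow\sigma/2$ completes the proof.
\end{IEEEproof}

\begin{remark}
We have $\sigma_\psi(0)=0$ exactly when the Fourier transform of $\psi$
has only real zeros. In that case, Hadamard's factorization gives
$\Phi(\zeta)=e^{c\zeta}\prod_k(1+\zeta^2/\omega_k^2)$ with $c$ real, so
$\psi$, extended by zero, is symmetric about some point.
Every waveform without such a symmetry thus has a positive exponent
throughout the regime~\eqref{eq:regime}.
\end{remark}

\begin{remark}
For a common waveform and $\lambda_->0$, the full-state V-CAS at
horizon $T-\delta$ is exactly optimal~\cite[Prop.~1]{Sato}.
This correction of the horizon does not extend to the settings above.
By~\eqref{eq:forms} and~\eqref{eq:horizon}, it changes the quadratic
forms of $W$ only by factors $e^{o(\kappa)}$.
Repeating Propositions~\ref{prop:loss} and~\ref{prop:full} with the
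corrected Gramian therefore gives losses of at least
$e^{(\sigma_\psi(\theta_*)-o(1))\kappa}$ for scalar outputs and
$e^{(\sigma_\psi(\theta_*)/2-o(1))\kappa}$ for the full-state AE-CAS.
\end{remark}

\subsection{Allocation Before the Waveform Is Known}

Below the critical duration, Theorem~\ref{thm:threshold} shows that the
original CAS is nearly optimal for all waveforms of a given efficiency
at once. Above it, one might look for another score with this property.
The natural benchmark on $\Pset=\Delta_m$ is the uniform allocation
$\bar p$. It satisfies $H(\bar p)\succeq H(p)/m$ for every $p$, and so
has loss at most $m$ for every waveform.
The next theorem shows that this guarantee cannot be improved, even
with knowledge of the system and of the power spectrum of the pulse.

\begin{theorem}
\label{thm:blind}
Fix $m\ge2$ and $\tau\in(0,1)$. There are waveforms
$\psi^{(1)},\ldots,\psi^{(m)}$ with
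$\max_{[0,1]}|\psi^{(j)}-1|<\tau$, whose Fourier transforms have the
same modulus on $\R$, such that the following holds.
Along any sequence with $R$ bounded, $\delta/T\to0$, and
$\kappa\to\infty$, and for any cyclic outputs, one can choose $m$
candidates so that
\[
\inf_{p\in\Delta_m}\max_{1\le j\le m}\ell_j(p)\to m.
\]
Here $\ell_j$ is the loss~\eqref{eq:loss}, for either criterion and
$\Pset=\Delta_m$, when all candidates use $\psi^{(j)}$.
\end{theorem}
\begin{IEEEproof}
We move the first $m$ pairs of zeros of the rectangular pulse off the
imaginary axis. Let $a>0$ and $\omega_k:=2\pi k$.
Put $a_{jk}:=a$ for $k\ne j$ and $a_{jj}:=-a$, and define
\[
\Phi_j(\zeta):=\frac{e^\zeta-1}\zeta\prod_{k=1}^m
\frac{(\zeta+a_{jk})^2+\omega_k^2}{\zeta^2+\omega_k^2}
\cdot\frac{\omega_k^2}{a^2+\omega_k^2}.
\]
A partial fraction expansion gives
\[
\Phi_j(\zeta)=\sum_{k=-m}^mc_{jk}\frac{e^\zeta-1}{\zeta-\ii\omega_k},
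\]
where $c_{j0}=1$, $c_{j,-k}=\bar c_{jk}$, and $c_{jk}=O(a)$ for
$k\ne0$ as $a\downarrow0$.
Thus $\Phi_j$ is the transform~\eqref{eq:Phi} of the real function
$w_j(v):=\sum_kc_{jk}e^{-\ii\omega_kv}=1+O(a)$.
Changing the sign of $a_{jk}$ does not change $|\Phi_j|$ on $\ii\R$.
By Plancherel's theorem, $\norm{w_j}$ is then independent of $j$.
For a sufficiently small fixed $a$, the waveforms
$\psi^{(j)}(v):=w_j(1-v)/\norm{w_j}$ are within $\tau$ of $1$ and have
the same power spectrum. In particular, their efficiencies agree.

Let $\zeta_k:=-a+\ii\omega_k$ for $1\le k\le m$.
Then $\Phi_j(\zeta_k)=0$ exactly when $k\ne j$.
Choose $b_k$ so that
\[
Ce^{At}b_k=f_k(t):=\delta^{-1/2}\re(\Pi e_{\zeta_k})(t).
\]
Since $\norm{e_{\zeta_k}}^2\le\delta/(2a)$, \eqref{eq:vanish} gives
$\norm{f_k-\delta^{-1/2}\re e_{\zeta_k}}\to0$.
Let $P_j$ be the operator~\eqref{eq:Phi} for $w_j$.
By~\eqref{eq:young} and the substitution $t=\delta s$,
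\[
H_{jk}:=\norm{P_jf_k}_\delta^2\to
\int_0^\infty\bigl(\re[\Phi_j(\zeta_k)e^{\zeta_ks}]\bigr)^2\dd s.
\]
The limit is positive for $k=j$ and zero otherwise.
Consequently, uniformly in $p$,
\[
\frac1{\ell_j(p)}\le\frac{\sum_kp_kH_{jk}}{H_{jj}}\le p_j+o(1).
\]
Every $p\in\Delta_m$ has a component $p_j\le1/m$, which proves the
lower bound. The uniform allocation gives the upper bound.
\end{IEEEproof}

\begin{remark}
Our lower bounds on the loss are worst-case statements. The candidates,
or the weight $Q$, are chosen for the given $\delta$ and may involve
strong cancellation or weakly controllable directions.
We do not claim a large loss for typical candidates or for the
unweighted node-wise scores of~\cite{SatoTerasaki}.
The bounds show what any guarantee covering all candidates and outputs,
as the one in~\cite{Sato} does, must require of $\delta$.
\end{remark}

\section{Example}
\label{sec:example}

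Let $-A$ be the Laplacian of a path with $n$ nodes, and let $T=1$.
Then $d=n$ and $R<4$. An end node is a cyclic output, and the system is
controllable from it. We compare the rectangular pulse and the ramp
used in~\cite[Sec.~IV]{Sato}.

For the rectangular pulse $\psi=1$, we have
$\Phi(\zeta)=(e^\zeta-1)/\zeta$, with zeros $2\pi\ii k$ for integers
$k\ne0$. The maximum in~\eqref{eq:sigma} is attained at $2\pi\ii$.
Hence $\sigma_\psi(\theta)=0$ for $\theta\le\pi$, while
\[
\sigma_\psi(\theta)=\frac2\theta
\left(\arcosh\frac\theta\pi-\sqrt{1-\frac{\pi^2}{\theta^2}}\right)>0
\quad\text{for }\theta>\pi.
\]
The rectangular pulse thus has a second critical duration,
$\delta=\pi T/d$.

For the ramp $\psi(v)=\sqrt3\,v$, we have
$\Phi(\zeta)=2(e^\zeta-1-\zeta)/\zeta^2$.
A zero $\zeta=x+\ii y$ is nonreal and satisfies $e^x\sin y=y$, which
forces $x>0$. Thus $\sigma_\psi(\theta)>0$ for all $\theta\ge0$.
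Taking moduli in $e^\zeta=1+\zeta$ gives $|\zeta|^2=e^{2x}-1-2x$, so
$\re(1/\zeta)=x/(e^{2x}-1-2x)$ is largest at the zeros of least
modulus. Numerically, these are $2.0888\pm7.4615\,\ii$, and
$\sigma_\psi(0)\approx0.0696$.

\begin{table}[t]
\caption{Worst-case loss on a path with $n\to\infty$ nodes and $T=1$.}
\label{tab:loss}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
&\multicolumn{2}{c}{$\log\chi$}\\
\cmidrule(l){2-3}
Duration&Rectangular&Ramp\\
\midrule
$\delta\ll n^{-2}$&$o(1)$&$o(1)$\\
$n^{-2}\ll\delta\ll n^{-1}$&unbounded, $o(n^2\delta)$
&$\approx0.0696\,n^2\delta$\\
$\delta=\theta/n$, $0<\theta\le\pi$&unbounded, $o(n)$&$\Theta(n)$\\
$\delta=\theta/n$, $\theta>\pi$&$\Theta(n)$&$\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:loss} collects the consequences of
Theorems~\ref{thm:threshold} and~\ref{thm:exponent}.
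For example, a pulse with $\delta=1/n$ is short compared with the
horizon and with every time constant of the network.
Its worst-case loss is nevertheless exponential in $n$ for the ramp,
although it is subexponential for the rectangular pulse.

\section{Conclusion}
\label{sec:conclusion}

We determined how far the short-duration interpretation of CAS extends
to large networks under uniform timing.
For bounded $\rho T$ and $\delta/T\to0$, the original CAS is
asymptotically optimal for all candidates and outputs exactly when
$\delta\ll T/d^2$.
For longer pulses, up to order $T/d$, the exponent of its worst-case
loss is determined by the zeros of the Laplace transform of the
waveform.
When $\delta\gg T/d^2$, no allocation chosen before the waveform can
improve on the worst-case guarantee of the uniform allocation.
Two questions remain open here: the precise growth of the loss when the
exponent vanishes, and the critical duration for the full-state V-CAS
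with candidate-dependent waveforms.

\end{document}
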